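\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\MA}{\mathbf{MA}_{\mathit{batch}}^{Q}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\Facts}{\mathbf{Facts}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrel{{:}{-}}}

\title{The Approximability of Repairing Many Missing Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of inserting as few facts as possible into a database so that every tuple of a given set becomes an answer to a fixed query. Comer and Tannen solved the one-tuple case in polynomial time and proposed this generalization. We prove an approximation trichotomy for all unions of conjunctive queries, with self-joins and constants permitted. Each such query has a computable \emph{rank} $\rho\in\{0,1,2,\dots,\infty\}$. On inputs of size $N$, rank $0$ admits a constant-factor approximation. Finite positive rank admits an $O(\log^\rho N)$-approximation and is NP-hard to approximate within some logarithmic factor. Infinite rank admits no $2^{\log^{1-\varepsilon}N}$-approximation unless NP has randomized quasi-polynomial time algorithms. Under the same assumption, we show that the exponent $\rho$ is optimal if the query is self-join-free, or is unary, or uses only relations of arity at most two. Every rank occurs, and so for every $d\geq 1$ there is a conjunctive query with approximation threshold $\log^{d\pm o(1)}N$.
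\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the \emph{batch missing answer repair problem}, denoted $\MA$. A query $Q$ is fixed. Given a database instance $\bfI$ and a set $T$ of tuples, the task is to find a smallest set $U$ of facts such that $T\subseteq Q(\bfI\cup U)$. Any fact may be inserted, including facts over new constants. Comer and Tannen~\cite{CT} proved that, for a single tuple, a minimum repair can be computed in polynomial time for every fixed semi-positive datalog program. Their stated aim was to locate the boundary of tractability for missing answer repairs, and they left the case of arbitrarily many tuples as future work.

Repairing the tuples one at a time can be wasteful by a factor of order $|T|$, since one insertion may serve many tuples. We ask how much of this sharing a polynomial-time algorithm can find. The answer depends on the query, and it takes infinitely many different values.

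\subparagraph*{View updates.}
When $Q$ defines a view, $\MA$ asks for the cheapest translation of a group of view insertions into source insertions~\cite{DB}. Cong et al.~\cite{CFGLL} determine the complexity of view insertion problems for classes of queries defined by relational operators. We classify individual queries. Classifications of that kind are known for view \emph{deletions}, notably the trichotomy of Kimelfeld, Vondr\'ak and Woodruff~\cite{KVW} for multi-tuple deletion propagation and the dichotomy of Freire et al.~\cite{FGIM} for resilience. Both concern conjunctive queries without self-joins.

\subparagraph*{Database repairs.}
A batch can be stored in a relation $D$, and the requirement then becomes the dependency $\forall\bar x\,(D(\bar x)\to Q(\bar x))$. It is observed in~\cite{CT} that tuple-generating dependencies can be repaired one tuple at a time, and an extension to limited universal quantification is suggested there. Our results also classify minimum-cardinality repairs~\cite{LB} for a dependency of this form (Corollary~\ref{cor:tgd}).

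\subparagraph*{Missing answers and negation.}
We consider queries without negation, since with negated atoms it is NP-hard even to decide whether a batch has a repair. Indeed, take the three rules $\mathbf{ans}(x,y,z)\df E(x,y,z),A(u),\lnot A(v)$ for $(u,v)\in\{(x,y),(y,z),(z,x)\}$. A set of triples has a repair exactly when it is $2$-colorable as a hypergraph.

\subparagraph*{Contributions.}
In Section~\ref{sec:formal} we assign to each union of conjunctive queries (UCQ) $Q$ a computable rank $\rho(Q)$. Let $N$ denote the size of the input, and let $(\dagger)$ denote the assumption $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

\begin{theorem}
\label{thm:main}
Let $Q$ be a UCQ of rank $\rho$, and let $\varepsilon>0$. The following hold for polynomial-time approximation of $\MA$.
\begin{enumerate}
\item If $\rho<\infty$, there is a deterministic $O(\log^\rho N)$-approximation.
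\item If $\rho\geq1$, there is $c>0$ such that approximation within $c\log N$ is NP-hard.
\item If $\rho=\infty$, then under $(\dagger)$ there is no $2^{\log^{1-\varepsilon}N}$-approximation.
\item If $2\leq\rho<\infty$, then under $(\dagger)$ there is no $\log^{2-\varepsilon}N$-approximation. If moreover $Q$ is self-join-free or unary, then under $(\dagger)$ there is no $\log^{\rho-\varepsilon}N$-approximation.
\end{enumerate}
\end{theorem}

A finite rank never exceeds the largest arity in the schema. Over schemas of arity at most two, the theorem therefore places every UCQ in one of four classes, of ranks $0$, $1$, $2$ and $\infty$. Over arbitrary schemas every rank occurs; see Table~\ref{table:ranks}. The exponent is left undetermined, between $2$ and $\rho$, only for non-unary queries with self-joins and finite rank at least $3$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
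\hline
\textbf{Query} & \textbf{Rank} & \textbf{Algorithm} & \textbf{Hardness}\\
\hline
$Q(x,z)\df E(x,y),E(y,z),E(x,z)$ & $0$ & $O(1)$ & \\
$Q(x)\df R(x,y),A(y)$ & $1$ & $O(\log N)$ & $\Omega(\log N)$\\
$Q(x)\df R_1(x,y),R_2(x,z),R_3(x,w),A(y,z),B(y,w)$ & $2$ & $O(\log^2N)$ & $\log^{2-\varepsilon}N$\\
$Q_d$ of Example~\ref{ex:ranks} & $d$ & $O(\log^dN)$ & $\log^{d-\varepsilon}N$\\
$Q(x)\df R(x,y,z),A(y),B(z)$ & $\infty$ & & $2^{\log^{1-\varepsilon}N}$\\
\hline
\end{tabular}
\caption{Examples of each rank. The lower bounds hold under $(\dagger)$.}
\label{table:ranks}
\end{table}

The starting point is that, up to a constant factor, only the set of constants in an inserted fact matters. This lets us describe all ways of repairing one answer by finitely many \emph{critical patterns}, and the rank measures how deeply the inserted sets of such a pattern are nested. The algorithm rounds a linear program with a product of random thresholds, one for each level of nesting. The matching lower bound hides a random scale at each level but the last, so that a repair must pay for all combinations of scales. The last level encodes set cover. A separate argument shows that neither self-joins nor unintended insertions undermine the reductions.

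\subparagraph*{Related work.}
The closest classification is that of Hu and Sintos~\cite{HS} for the \emph{smallest witness problem}, which asks for a smallest subset of a database that preserves the query result. For self-join-free conjunctive queries, they characterize exact tractability and separate constant-factor approximability from logarithmic hardness. Esmailpour et al.~\cite{EGHS} study the smallest database that produces a prescribed result, again without self-joins. In our problem the existing facts are free and all other facts are available at unit cost. The set cover reduction of~\cite{CT}, stated there for combined complexity, is essentially the lower bound in the second row of Table~\ref{table:ranks}.

A polylogarithmic threshold above that of set cover is known for group Steiner tree on trees, with exponent $2$~\cite{GKR,HK}. We are not aware of an earlier classification in which every integer exponent occurs.

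Several of our tools come from earlier work. Critical patterns adapt the minimization of conjunctive queries and their unions~\cite{CM,SY}. The finite-rank condition is related to hierarchical queries~\cite{DS}, and its failure resembles the triads of~\cite{FGIM}. Rounding down a tree with conditional values follows Garg, Konjevod and Ravi~\cite{GKR}. The last logarithm in our lower bound uses the random partitions of set cover reductions~\cite{LY,Feige,Mosh}, and we distribute information in the number-on-the-forehead manner of~\cite{CFL}. Using large girth to exclude unintended homomorphisms is standard~\cite{FV,Otto}.

\section{Preliminaries}
\label{sec:prelim}
\subparagraph*{Basic notation and definitions.}
We work over a finite schema whose largest arity is $r$. An \emph{instance} is a finite set of facts, and $\Facts(S)$ is the set of all facts with constants in $S$. We treat tuples as sets when convenient. A UCQ is a finite set of non-recursive rules with a common head, whose bodies are conjunctions of relational and equality atoms; constants are allowed. It is \emph{unary} if its head has arity one. As in~\cite{CT}, it is \emph{self-join-free} if no relation symbol occurs twice in the same rule. Different rules may share symbols. Constants hidden by $O(\cdot)$, and degrees of polynomials, may depend on the query and the schema.

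\subparagraph*{Complexity definitions.}
An \emph{$f(N)$-approximation} returns a feasible solution of cost at most $f(N)$ times the optimum. We use two known hardness results. First, for some $c>0$, it is NP-hard to approximate the size of a minimum set cover within $c\log n$ on instances of size $n$~\cite{DinurS}.

Second, a \emph{label cover} instance consists of a biregular bipartite graph with sides $X$ and $W$, a finite set of values for each side, and for each edge $xw$ a map $\pi_{xw}$ from $X$-values to $W$-values. An assignment $x\mapsto b_x$, $w\mapsto a_w$ satisfies the edge $xw$ if $\pi_{xw}(b_x)=a_w$. The instance is \emph{$\nu$-sound} if no assignment satisfies more than a fraction $\nu$ of the edges.

\begin{theorem}[\cite{ALMSS,Raz}; see \cite{Feige} for regularity]
\label{thm:lc}
Given a 3-CNF formula of size $n$ and $0<\nu\leq1/2$, one can construct in time $n^{O(\log(1/\nu))}$ a label cover instance that is fully satisfiable if the formula is satisfiable, and $\nu$-sound otherwise.
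\end{theorem}

We use soundness in the following standard form.

\begin{lemma}
\label{lem:spread}
In a $\nu$-sound instance, let each $x\in X$ have a set $Z_x$ of values, and let the average size of these sets be at most $z$. Let $f_w(a)$ be the fraction of neighbors $x$ of $w$ with $a\in\pi_{xw}(Z_x)$. Then $\E_w\max_af_w(a)\leq2\sqrt{\nu z}$.
\end{lemma}
\begin{proof}
Give $w$ a value $a_w$ maximizing $f_w$, and give $x$ a random value from $Z_x$ if there is one. The edges with $|Z_x|>\sqrt{z/\nu}$ form a fraction at most $\sqrt{\nu z}$. Every other edge with $a_w\in\pi_{xw}(Z_x)$ is satisfied with probability at least $\sqrt{\nu/z}$, so these edges also form a fraction at most $\sqrt{\nu z}$.
\end{proof}

\section{Formalizing the Batch Problem}
\label{sec:formal}
\begin{definition}[Batch repairs]
An input to $\MA$ consists of an instance $\bfI$ and a finite set $T$ of tuples. A \emph{repair} is a finite set $U$ of facts with $T\subseteq Q(\bfI\cup U)$. We write $\opt$ for the least size of a repair.
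\end{definition}

Deletions are omitted because UCQs are monotone.

\subparagraph*{Preliminary observations.}
Fix a finite set $H$ of constants that contains the constants of $Q$ and a distinguished constant $*$. \emph{All maps on constants in this paper fix $H$ pointwise.} For any such map $g$, if $t\in Q(\bfI)$ then $g(t)\in Q(g(\bfI))$. Sending constants to $*$ gives two consequences. A repair needs no constants beyond those of $\bfI$, $T$ and $H$. Also, a tuple $t$ is an answer on some instance if and only if $t\in Q(\Facts(t\cup H))$. In particular, the existence of a repair is decidable in polynomial time.

\begin{corollary}[of Theorem~\ref{thm:main}]
\label{cor:tgd}
Let $D$ be a relation symbol not occurring in the UCQ $Q$. Theorem~\ref{thm:main} also holds for the problem of making an instance satisfy $\forall\bar x\,(D(\bar x)\to Q(\bar x))$ by a minimum number of insertions and deletions.
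\end{corollary}
\begin{proof}
A fact $D(t)$ must be deleted if $t$ is an answer on no instance. Let $T$ consist of the other tuples in $D$. It never helps to insert $D$-facts or to delete other facts, and the deletion of $D(t)$ for $t\in T$ can be replaced by the insertion of the $O(1)$ facts over $t\cup H$ in the other relations. Apart from the forced deletions, the two problems thus agree up to a constant factor.
\end{proof}

\subparagraph*{Patterns.}
An algorithm that inserts a fact with set of constants $S$ can afford to insert all of $\Facts(S\cup H)$. We therefore record an insertion as a set of constants, called a face.

\begin{definition}[Patterns]
A \emph{pattern} is a triple $P=(A,\F,t)$, where $A$ is an instance, $\F$ is a finite family of finite sets of constants outside $H$, called \emph{faces}, and $t$ is a tuple of the arity of $Q$. The constants outside $H$ that occur in $P$ form its set $V(P)$ of \emph{vertices}. Those in $t$ are \emph{head} vertices, and the others are \emph{inner}.

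A set $S$ of constants is \emph{covered} if $S\setminus H$ is empty or lies in a face. A fact is covered if its set of constants is, and $\sat(\F)$ is the set of covered facts. The pattern is \emph{valid} if $t\in Q(A\cup\sat(\F))$. A \emph{morphism} $g\colon P\to(A',\F',t')$ is a map with $g(A)\subseteq A'$ and $g(t)=t'$ that sends each face to a covered set.
\end{definition}

Morphisms compose and preserve validity. For a set $U$ of facts, let $\F_U$ contain, for each fact of $U$, its set of constants outside $H$. If $t\in Q(\bfI\cup U)$, then $(\bfI,\F_U,t)$ is valid.

\begin{definition}[Critical patterns]
A valid pattern $P$ is \emph{critical} if its faces are nonempty and pairwise incomparable, and every morphism $g\colon P'\to P$ from a valid pattern has a \emph{section}, that is, a morphism $\iota\colon P\to P'$ with $g\iota=\mathrm{id}$.
\end{definition}

\begin{lemma}
\label{lem:critical}
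\begin{enumerate}
\item Every valid pattern receives a morphism from a critical pattern.
\item Up to renaming there are finitely many critical patterns, and they can be computed from $Q$. Their faces have at most $r$ elements. If $Q$ is self-join-free, each has at most one fact per relation symbol.
\item In a critical pattern no fact of $A$ is covered. Moreover, every nonempty set $C$ of inner vertices meets a fact of $A$ whose set of vertices outside $C$ is not covered. In particular, every inner vertex occurs in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a pattern \emph{small} if its faces have at most $r$ elements and its total number of facts and faces is at most the length of the longest rule. Every valid pattern has a small valid subpattern, which maps to it by inclusion: take the facts used by one satisfying assignment, keep those in $A$, and turn the others into faces. There are finitely many small patterns up to renaming.

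(1) Among the small valid patterns that map to the given one, take a class that is minimal in the morphism preorder, and in it a pattern $P$ with fewest vertices. Discard its empty and non-maximal faces. The image of an endomorphism of $P$ belongs to the same class, so every endomorphism permutes $V(P)$. Its inverse is one of its powers, and hence is a morphism. Now let $g\colon P'\to P$ with $P'$ valid. By minimality, $P$ maps to a small valid subpattern of $P'$, say by $g'$. Then $g'(gg')^{-1}$ is a section.

(2) If $P$ is critical, the inclusion of the subpattern above has a section, which must be the identity. So all facts and faces of $P$ belong to that subpattern. To decide whether a small pattern is critical, it suffices to test small $P'$.

(3) If a fact is covered, remove it. If $C$ violates the second assertion, remove the facts meeting $C$ and remove $C$ from every face; the result is valid, as is seen by sending $C$ to $*$. In either case we get a valid pattern whose inclusion has no section.
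\end{proof}

We write $n_Q$ for the largest number of vertices in a critical pattern.

\subparagraph*{The rank.}
Let $G(P)$ be the graph on the inner vertices of $P$ in which two vertices are adjacent if they share a fact of $A$ or a face. For an inner vertex $v$, let $\F_v$ be the set of faces containing $v$.

\begin{definition}[Rank]
A pattern $P$ is \emph{tangled} if, for some faces $\sigma$ and $\tau$, a path in $G(P)$ leads from $\sigma\setminus\tau$ to $\tau\setminus\sigma$ and avoids $\sigma\cap\tau$. In this case $\rank(P)=\infty$. Otherwise $\rank(P)$ is the largest $d\geq0$ for which there are inner vertices with
\[
\F_{v_1}\supsetneq\F_{v_2}\supsetneq\dots\supsetneq\F_{v_d}\neq\emptyset.
\]
The rank $\rho(Q)$ is the largest rank of a critical pattern, or $0$ if there is none.
\end{definition}

By Lemma~\ref{lem:critical}, $\rho(Q)$ is computable, and it is at most $r$ when finite. If $P$ is not tangled, then the sets $\F_v$ are \emph{laminar}: any two are nested or disjoint. Indeed, if $\F_u$ and $\F_v$ intersect and are incomparable, the edge $uv$ tangles a face of $\F_u\setminus\F_v$ with a face of $\F_v\setminus\F_u$.

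A second description of the rank will be useful. A \emph{$d$-layering} assigns to each inner vertex a level $\lambda(v)\in\{1,\dots,d+1\}$ such that inner vertices of faces have level at most $d$, and the following holds: if $v$ is joined to a face $\sigma$ by a path in $G(P)$ on which all levels are at least $\lambda(v)$, then $v\in\sigma$.

\begin{lemma}
\label{lem:layer}
A pattern has rank at most $d$ if and only if it has a $d$-layering.
\end{lemma}
\begin{proof}
Suppose there is a $d$-layering. On a path between two faces, a vertex of least level belongs to both, so the pattern is not tangled. If $\F_u\supsetneq\F_v\neq\emptyset$, then $\lambda(u)<\lambda(v)$, since otherwise the edge $vu$ would place $v$ in every face containing $u$. So chains have length at most $d$.

Conversely, suppose the rank is at most $d$. If $\F_v=\emptyset$, put $\lambda(v)=d+1$. Otherwise let $\lambda(v)$ be the number of distinct sets $\F_u\supseteq\F_v$, which is at most $d$ by laminarity. Suppose a path with levels at least $\lambda(v)$ joins $v$ to a face $\sigma\not\ni v$. Then $\lambda(v)\leq d$, so there is $\tau\in\F_v$. By laminarity, every inner $u\in\sigma\cap\tau$ has $\F_u\supsetneq\F_v$, and hence a smaller level than $v$. The path thus avoids $\sigma\cap\tau$ and the pattern is tangled, a contradiction.
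\end{proof}

\begin{lemma}
\label{lem:retract}
If $P$ is critical and a valid pattern $P'$ maps to $P$, then $|V(P)|\leq|V(P')|$ and $\rank(P)\leq\rank(P')$.
\end{lemma}
\begin{proof}
Let $g$ be the morphism and $\iota$ a section. Then $\iota$ is injective, avoids $H$ on $V(P)$, and maps $G(P)$ into $G(P')$. For a face $\sigma$ of $P$, let $\sigma'\supseteq\iota(\sigma)$ be a face of $P'$. Since the faces of $P$ are incomparable, $g(\sigma')\setminus H=\sigma$. Hence $\iota(v)\in\sigma'$ implies $v\in\sigma$, and a layering of $P'$ pulls back along $\iota$ to a layering of $P$.
\end{proof}

The next operation is needed only to handle self-joins. Let $C$ be a set of inner vertices that is connected in $G(P)$ and meets some face. Let $D$ be a set of vertices outside $C$ that contains every vertex outside $C$ sharing a fact with $C$, and whose inner vertices are all adjacent to $C$. To \emph{fold $C$ onto $D$}, delete the facts meeting $C$ and replace each face $\sigma$ meeting $C$ by $(\sigma\setminus C)\cup D$.

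\begin{lemma}
\label{lem:fold}
Folding preserves validity and does not increase the rank.
\end{lemma}
\begin{proof}
For validity, send $C$ to $*$. For the rank, let $\lambda$ be a $d$-layering and let $i\leq d$ be the least level on $C$. Put $\lambda'(v)=\min(\lambda(v),i)$ for inner $v\in D$, and keep the other levels. Suppose that, after folding, a path with levels at least $j=\lambda'(v)$ joins $v$ to the face $\sigma'$ obtained from $\sigma$.

If $j>i$, the path avoids $D$. It is then a path to $\sigma$ in the original pattern, so $v\in\sigma\setminus C\subseteq\sigma'$. If $j\leq i$, route each new edge through $C$, and continue through $C$ at the end if the last vertex is not in $\sigma$. This gives a walk from $v$ to $\sigma$ in the original pattern with $\lambda$-levels at least $j$. If $\lambda(v)=j$, then again $v\in\sigma$. Otherwise $v\in D$ and $j=i$. The walk then extends backwards to a vertex of $C$ of level $i$, which must lie in $\sigma$. Hence $v\in D\subseteq\sigma'$.
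\end{proof}

\begin{example}
\label{ex:ranks}
Let $Q_d(x)$ be the self-join-free conjunctive query with atoms
\[
R_i(x,y_i),\quad S_i(x,z_i),\quad A_i(y_1,\dots,y_i,z_i)\qquad(1\leq i\leq d).
\]
For $Z\subseteq\{1,\dots,d\}$, let $P_Z$ be the pattern in which the atoms $A_i$ with $i\in Z$ are faces and all other atoms are facts. It has the $d$-layering $\lambda(y_i)=i$, $\lambda(z_i)=\min(i+1,d)$. A valid pattern receives a morphism from $(\emptyset,\{\{x\}\},x)$ if its head is covered, and from some $P_Z$ otherwise. So $\rho(Q_d)\leq d$ by Lemma~\ref{lem:retract}. Let $P=P_{\{1,\dots,d\}}$. A valid pattern that maps to $P$ has an uncovered head and no $A_i$-facts, so it receives a morphism from $P$. The only endomorphism of $P$ is the identity, so $P$ is critical. The vertices $y_1,\dots,y_d$ show that $\rho(Q_d)=d$. The other unary queries in Table~\ref{table:ranks} are treated in the same way.

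For the first query in the table, consider a satisfying assignment in a valid pattern. If $E(x,y)$ or $E(y,z)$ is sent to a covered fact, we can reassign $y$ to the value of $x$ or of $z$, respectively. So no critical pattern has an inner vertex in a face, and the rank is $0$.
\end{example}

\section{Upper Bounds}
\label{sec:upper}
We now prove part (1) of Theorem~\ref{thm:main}.

\begin{theorem}
If $\rho(Q)=d<\infty$, then $\MA$ has a deterministic polynomial-time $O(\log^dN)$-approximation.
\end{theorem}
\begin{proof}
We may assume that a repair exists and that $\opt\geq1$. Let $D$ consist of $H$ and the constants in the input, and let $c$ be the number of critical patterns. A \emph{plan} for $t\in T$ is a critical pattern $P=(A,\F,t_P)$ together with a map $g\colon V(P)\to D$ such that $g(A)\subseteq\bfI$ and $g(t_P)=t$. The plan \emph{uses} the sets $g(\sigma)$ for $\sigma\in\F$. We always insert $\Facts(H)$, and to \emph{buy} a set $S$ is to insert $\Facts(S\cup H)$. If all sets used by a plan for $t$ are bought, then $t$ becomes an answer.

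Solve the following polynomial-size linear program, with nonnegative variables $x_{t,\pi}$ for the plans $\pi$ for $t$, and $a_S$ for the sets $S\subseteq D$ of size at most $r$:
\[
\text{minimize }\sum_Sa_S\quad\text{subject to}\quad\sum_\pi x_{t,\pi}=1\quad\text{and}\quad\sum_{\pi\text{ uses }S}x_{t,\pi}\leq a_S\quad\text{for all }t,S.
\]
Let $U$ be an optimal repair over $D$. By Lemma~\ref{lem:critical}, every $t\in T$ has a plan that uses only sets covered by $\F_U$, and there are $O(\opt)$ such sets. So $\sum_Sa_S=O(\opt)$.

For each $t$, choose a pattern $P_t$ whose plans have total weight at least $1/c$, and let $\mu_t$ be the resulting conditional distribution on maps $g$. For every face $\sigma$ of $P_t$ and every $S$,
\begin{equation}
\label{eq:marginal}
\Pr_{g\sim\mu_t}[g(\sigma)=S]\leq c\,a_S.
\end{equation}
If $d=0$, faces contain only head vertices, so $g(\sigma)$ is determined by $t$. Buying every $S$ with $a_S\geq1/c$ then gives a repair of size $O(\opt)$. Assume from now on that $d\geq1$.

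\emph{Cells.} Fix a $d$-layering of each critical pattern. A \emph{cell of level $i$} is a component of the subgraph of $G(P)$ induced by the vertices of level at least $i$. The cells form a forest, the parent of a cell being the cell of the previous level that contains it. A cell of level $i$ \emph{owns} its vertices of level exactly $i$. Let $B(\kappa)$ be the set of vertices owned by the cell $\kappa$ or its ancestors. Every nonempty clique of $G(P)$ lies in $B(\kappa)$, where $\kappa$ owns a vertex of greatest level in the clique. If the clique is the set of inner vertices of a face $\sigma$, we call this cell $\kappa_\sigma$. It has level at most $d$, and by the layering condition $B(\kappa_\sigma)$ is \emph{equal} to the clique.

\emph{One round.} Let $p>2|D|^{n_Q}$ be a prime of polynomial size. For each cell $\kappa$ of each critical pattern, choose pairwise independent uniform numbers $\theta_{\kappa,\beta}\in\{1/p,2/p,\dots,1\}$, indexed by the maps $\beta\colon B(\kappa)\to D$. Different cells are treated independently. For every face $\sigma$ of a critical pattern and every $g\colon\sigma\to D$, buy $g(\sigma)$ if
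\begin{equation}
\label{eq:buy}
\prod_\kappa\theta_{\kappa,\,g|B(\kappa)}\leq c\,a_{g(\sigma)}.
\end{equation}
Here $\kappa$ ranges over $\kappa_\sigma$ and its ancestors, and the product is empty if $\sigma$ has no inner vertex. There are at most $d$ factors. Conditioning on all but one of them shows that \eqref{eq:buy} has probability at most $c\,a_{g(\sigma)}\,(\E[1/\theta])^{d-1}$; this bound also holds for the empty product. Since $\E[1/\theta]=O(\log p)$, the expected cost of the round is $O(\opt\cdot\log^{d-1}N)$.

We show that each $t$ becomes an answer with probability at least a constant $\eta>0$. For a partial map $\beta$, let $\mu_t(\beta)$ be the probability that $g\sim\mu_t$ extends $\beta$. Process the cells of $P_t$ from the roots down. At a cell $\kappa$, let $\beta$ be the map chosen at its parent (the empty map at a root), and look for an extension $\beta'$ to $B(\kappa)$ with
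\[
\theta_{\kappa,\beta'}\leq\mu_t(\beta')/\mu_t(\beta).
\]
Given the earlier choices, these events are pairwise independent, and their probabilities have a sum $s\in[1/2,1]$. So one of them occurs with probability at least $s-s^2/2\geq3/8$. With constant probability we succeed at all cells. The chosen maps and $t$ then combine to one map $g$. On each fact of $P_t$, this map agrees with a map in the support of $\mu_t$, so it is a plan for $t$. For each face $\sigma$ the ratios telescope, so the left side of \eqref{eq:buy} is at most $\mu_t(g|\sigma)$. By \eqref{eq:marginal}, $g(\sigma)$ is bought.

\emph{Iteration.} Let $T'$ be the set of tuples still missing. With probability at least $\eta/2$, a round repairs a fraction $\eta/2$ of $T'$. By Markov's inequality, some outcome does so at cost $O(\opt\cdot\log^{d-1}N)$. Each cell needs only two random elements of $\mathbb{Z}_p$, so we can try all outcomes and take the cheapest that repairs this fraction. After $O(\log N)$ rounds no tuple is missing.
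\end{proof}

\section{Lower Bounds}
\label{sec:lower}
Throughout this section, $P=(A,\F,t)$ is a critical pattern of rank $\rho(Q)\geq1$ with the \emph{largest} number of vertices among such patterns. Each reduction selects distinct faces $\sigma_1,\dots,\sigma_d$ of $P$, called \emph{paid}. The other faces are \emph{free}. The \emph{type} of a vertex is $\alpha(v)=\{i:v\in\sigma_i\}$. A set of vertices lies in a paid face exactly when their types have a common element. The selection is \emph{admissible} if $Q$ is self-join-free, or if every type has one of the forms $\emptyset$, $\{i\}$ and $\{i,\dots,d\}$. Every selection with $d\leq2$ is admissible.

Our instances are made of many copies of $P$, glued along paid faces. The difficulty is that a repair need not respect these copies: it can insert facts between unrelated constants, and it can use any rule of $Q$ in any way. We first show that this freedom helps for only a few tuples.

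\subparagraph*{Frames.}
The gluing is described by a \emph{frame}. This is a finite set $\Gamma$ of \emph{sites}, together with a partition of $\Gamma$ for each type $\alpha$. We write $[\gamma]_\alpha$ for the class of $\gamma$, and regard each class as carrying its type. An \emph{$i$-panel} is a class of the common refinement of the partitions for the types $\alpha(v)$, $v\in\sigma_i$. A \emph{route} from a class $K$ to a site $\gamma$ is a sequence of classes $K=K_0,\dots,K_m$ with $m\leq R$, in which consecutive classes intersect and exactly the last one contains $\gamma$. Its \emph{final type} is the type of $K_m$. Here $R=0$ if $Q$ is self-join-free, and $R=n_Q$ otherwise.

\begin{lemma}
\label{lem:frame}
For an admissible selection and powers of two $q_1,\dots,q_d\geq2$, one can construct in time polynomial in $\max_iq_i$ a frame with the following properties.
\begin{enumerate}
\item[(F1)] Every $i$-panel has $q_i$ sites.
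\item[(F2)] If $\gamma\neq\gamma'$, the types $\alpha$ with $[\gamma]_\alpha=[\gamma']_\alpha$ have a common element.
\item[(F3)] Let $\mathcal K$ be a set of at most $r$ classes. For all but $O(1)$ sites $\gamma$, the final types of all routes from members of $\mathcal K$ to $\gamma$ have a common element.
\end{enumerate}
\end{lemma}

An empty family of types is regarded as having a common element. The proof is in the appendix.

\subparagraph*{Tests.}
Let $\Lambda$ be a finite set of labels. A \emph{labeling} is a map $\ell\colon V(P)\to\Lambda$. A \emph{test} consists of labels for the head vertices and a set $E$ of labelings that extend them. For each $i\leq d$, let $L_i$ be a set of maps $\sigma_i\to\Lambda$, called a \emph{list}. A labeling $\ell$ is \emph{listed} if $\ell|\sigma_i\in L_i$ for all $i$. The lists \emph{satisfy} the test if some member of $E$ is listed. They \emph{weakly satisfy} it if some listed labeling has the prescribed head labels and agrees, on each fact of $A$ and on each free face, with some member of $E$. By Lemma~\ref{lem:critical}(3), such a labeling gives each inner vertex a label that it has in some member of $E$.

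Given a test $E_\gamma$ for each site $\gamma$ of a frame, we define an input to $\MA$. Its constants outside $H$ are triples, and we set
\[
c_{\gamma,\ell}(v)=(v,\,[\gamma]_{\alpha(v)},\,\ell(v)).
\]
Let $\bfI_0$ be the union of the instances $c_{\gamma,\ell}(A)$, and let $\F_0$ consist of the sets $c_{\gamma,\ell}(\tau)$ for free $\tau$, where $\gamma\in\Gamma$ and $\ell\in E_\gamma$. Let $t_\gamma$ be the copy of $t$ at $\gamma$ with the prescribed head labels. The input is
\[
\bfI=\bfI_0\cup\sat(\F_0),\qquad T=\{t_\gamma:\gamma\in\Gamma\}.
\]
It has a repair because $P$ is valid. Let $\pr$ send each triple to its first entry. A triple is \emph{at $\gamma$} if its class contains $\gamma$.

Let $U$ be a set of facts over the triples and $H$. Let $L_i^U(\gamma)$ be the set of maps $\ell\colon\sigma_i\to\Lambda$ for which $c_{\gamma,\ell}(\sigma_i)$ lies in a member of $\F_U$. This list depends only on the $i$-panel of $\gamma$. The set $c_{\gamma,\ell}(\sigma_i)$ determines both the panel and $\ell$, so the lists of all $i$-panels have total size at most $2^r|U|$. Call $\gamma$ \emph{good} if, for each fact of $U$, it is not one of the exceptions in (F3) for the classes of the triples in that fact. All but $O(|U|)$ sites are good. Neither the lists nor the good sites depend on the tests.

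\begin{lemma}
\label{lem:transfer}
If $\gamma$ is good and $t_\gamma\in Q(\bfI\cup U)$, then the lists $L_i^U(\gamma)$ weakly satisfy $E_\gamma$.
\end{lemma}
\begin{proof}
The pattern $P_\gamma=(\bfI_0,\F_0\cup\F_U,t_\gamma)$ is valid, so there is a morphism $g\colon P'\to P_\gamma$ with $P'$ critical. Since $\pr(\bfI_0)\subseteq A$, the map $\pr\circ g$ sends facts to facts, and it sends the head tuple to $t$. The issue is where it sends the faces.

\begin{claim}
\label{claim:project}
The map $\pr\circ g$ is a morphism $P'\to P$.
\end{claim}
\begin{proof}[Proof of claim]
Let $O$ be the set of vertices that $g$ sends to triples not at $\gamma$. These vertices are inner.

Suppose first that $Q$ is self-join-free. Form $P''$ by turning each fact that meets $O$ into a face, and then removing $O$ from all faces. Sending $O$ to $*$ shows that $P''$ is valid. We check that $\pr\circ g$ sends its faces to covered sets. For a face that $g$ maps into $H$ or into a member of $\F_0$ (together with $H$), this is immediate. For one mapped into a member of $\F_U$, it holds because $\gamma$ is good. For one that comes from a fact meeting $O$, it follows from (F2), since the image of that fact belongs to a copy at a site other than $\gamma$. So $\pr\circ g\colon P''\to P$ has a section, and every relation symbol of $A$ occurs in a fact of $P''$. But $P'$ uses only symbols of $A$, each at most once. Thus no fact of $P'$ meets $O$. By Lemma~\ref{lem:critical}(3), $O=\emptyset$ and $P''=P'$.

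Now suppose that $Q$ has self-joins, so that $R=n_Q$. Call a face of $P'$ \emph{old} if its image is covered by $\F_0$, and \emph{new} otherwise. Call facts and old faces \emph{links}. If two vertices of a link are sent to triples, then the classes of these triples intersect. Split $O$ into its connected components under links. For a component $C$, let $D(C)$ be the set of vertices outside $C$ that share a link with it; this set is disjoint from $O$. For each $C$ that meets a new face, fold $C$ onto $D(C)$. No link meets two components, so these folds can be made one after another. Let $P''$ be the result.

A new face $\sigma$ has become
\[
\sigma''=(\sigma\setminus O)\cup\bigcup_{C\cap\sigma\neq\emptyset}D(C).
\]
Fix a fact of $U$ that contains $g(\sigma)\setminus H$. The class of each triple in $g(\sigma'')$ is the end of a route to $\gamma$ from the class of a triple in this fact: follow a shortest path of links from $\sigma$ through $C$. As $\gamma$ is good, $\pr(g(\sigma''))$ is covered by a paid face. An old face is either unchanged, or has become a set $D(C)$ contained in some $\sigma''$. So $\pr\circ g$ is a morphism $P''\to P$.

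By Lemmas~\ref{lem:fold} and~\ref{lem:retract}, $\rank(P')\geq\rank(P'')\geq\rank(P)=\rho(Q)$. The choice of $P$ and Lemma~\ref{lem:retract} now give $|V(P')|\leq|V(P)|\leq|V(P'')|$. Hence nothing was folded, and $P''=P'$.
\end{proof}

Composing $g$ with a section of $\pr\circ g$ gives a morphism $h\colon P\to P_\gamma$ with $\pr\circ h=\mathrm{id}$. On each fact of $A$, the map $h$ therefore agrees with some $c_{\gamma',\ell'}$, where $\ell'\in E_{\gamma'}$. Let $C$ be the set of vertices whose images are not at $\gamma$. For a fact meeting $C$ we have $\gamma'\neq\gamma$, so by (F2) its vertices outside $C$ lie in a paid face. Lemma~\ref{lem:critical}(3) forces $C=\emptyset$. Thus $h=c_{\gamma,\ell}$ for a labeling $\ell$ with the prescribed head labels. Since no fact of $A$ is covered, (F2) now gives $\gamma'=\gamma$ for every fact.

Let $\tau$ be a free face. It lies in no paid face and $\gamma$ is good, so $h(\tau)$ lies in no member of $\F_U$. Hence $h(\tau)\subseteq c_{\gamma',\ell'}(\tau')$ for a free face $\tau'$ and some $\ell'\in E_{\gamma'}$. Here $\tau'=\tau$ by incomparability, and $\gamma'=\gamma$ by (F2). Finally, $\sigma_i$ lies in no free face, so $h(\sigma_i)$ lies in a member of $\F_U$. Thus $\ell$ is listed and witnesses weak satisfaction.
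\end{proof}

Choosing the tests at random reduces our task to designing a distribution of tests.

\begin{lemma}
\label{lem:sample}
For each admissible selection there is a constant $c_1$ with the following property. Given a distribution of tests over $\Lambda$, positive integers $k_1,\dots,k_d$, and numbers $\Delta\geq1$ and $0<\delta\leq1$, one can construct a number $m$ and a random input to $\MA$, with time and number of samples polynomial in $|\Lambda|$, $\max_ik_i$, $\Delta$ and $1/\delta$, such that:
\begin{enumerate}
\item if some lists with $|L_i|\leq k_i$ satisfy all tests, then $\opt\leq c_1m$;
\item if all lists with $|L_i|\leq\Delta k_i$ fail to weakly satisfy a random test with probability at least $\delta$, then $\opt\geq\Delta m/c_1$ with probability at least $2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be a sufficiently large constant power of $2|\Lambda|\Delta\max_ik_i/\delta$. Take a frame with $qk_i\leq q_i<2qk_i$, put $m=|\Gamma|/q$, and draw the tests $E_\gamma$ independently.

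In case (1), insert $\Facts(c_{\gamma,\ell}(\sigma_i)\cup H)$ for all $i$, $\gamma$ and $\ell\in L_i$. This is a repair because $P$ is valid, and it has size $O(\sum_ik_i|\Gamma|/q_i)=O(m)$.

In case (2), fix a set $U$ of fewer than $\Delta m/c_1$ facts over the triples and $H$. The number of sites with $|L_i^U(\gamma)|>\Delta k_i$ is at most $q_i2^r|U|/(\Delta k_i)\leq2^{r+1}|\Gamma|/c_1$. The number of sites that are not good is $O(|U|)=O(|\Gamma|/c_1)$. For large $c_1$, at least half of the sites are therefore good and have $|L_i^U(\gamma)|\leq\Delta k_i$ for all $i$. By Lemma~\ref{lem:transfer}, $U$ is a repair with probability at most $\exp(-\delta|\Gamma|/2)$. There are $q^{O(1)}$ possible facts, so the number of sets $U$ is $\exp(O(\Delta|\Gamma|\log q/q))\leq\exp(\delta|\Gamma|/4)$. A union bound completes the proof.
\end{proof}

\subparagraph*{Positive rank and infinite rank.}
We can now prove parts (2) and (3) of Theorem~\ref{thm:main}.

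\begin{theorem}
If $\rho(Q)\geq1$, then for some $c>0$ it is NP-hard to approximate $\MA$ within $c\log N$.
\end{theorem}
\begin{proof}
Select one face $\sigma_1$ that contains an inner vertex $v$. Given a set cover instance, duplicate elements until their number is a power of two, and use them as the sites. For $d=1$ the frame of Lemma~\ref{lem:frame} is a single panel. The test of an element $\gamma$ has one labeling for each set $S\ni\gamma$, which gives $v$ the label $S$ and all other vertices the label $0$. A cover of size $k$ yields a repair of size $O(k)$. Conversely, if $U$ is a repair, then by Lemma~\ref{lem:transfer} the at most $2^r|U|$ labels of $v$ in the list cover all good elements. The remaining $O(|U|)$ elements need one set each. So the two optima agree up to constant factors.
\end{proof}

\begin{theorem}
If $\rho(Q)=\infty$, then under $(\dagger)$ there is no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation for $\MA$, for any $\varepsilon>0$.
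\end{theorem}
\begin{proof}
Select faces $\sigma_1,\sigma_2$ witnessing that $P$ is tangled, and let $v_0,\dots,v_k$ be a shortest witnessing path. Only $v_0$ lies in $\sigma_1$ and only $v_k$ lies in $\sigma_2$. So consecutive vertices share a fact or a free face.

Take a label cover instance from Theorem~\ref{thm:lc}. To draw a test, choose a random edge $xw$. For each $X$-value $b$, include the labeling that gives $v_0$ the label $(x,b)$, gives $v_1,\dots,v_k$ the label $(w,\pi_{xw}(b))$, and gives all other vertices the label $0$. Put $k_1=|X|$, $k_2=|W|$ and $\Delta=\nu^{-1/4}$. A satisfying assignment yields lists as in Lemma~\ref{lem:sample}(1).

Suppose the instance is $\nu$-sound. Lists with $|L_i|\leq\Delta k_i$ give sets of values $Z_x$ and $Z_w$, of average size at most $\Delta$ on each side. Following the path shows that weak satisfaction implies $\pi_{xw}(Z_x)\cap Z_w\neq\emptyset$. At most a quarter of the vertices $w$ have $|Z_w|>4\Delta$. By Lemma~\ref{lem:spread}, weak satisfaction thus has probability at most $1/4+8\Delta\sqrt{\nu\Delta}\leq1/2$ for small $\nu$.

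Apply Lemma~\ref{lem:sample} with $\delta=1/2$ and $\log(1/\nu)=\log^cn$. Then $\log N=O(\log^{c+1}n)$, and the gap $\Omega(\Delta)$ exceeds $2^{\log^{1-\varepsilon}N}$ when the constant $c$ is large.
\end{proof}

\subparagraph*{Finite rank.}
Suppose now that $\rho(Q)$ is finite, and let $2\leq d\leq\rho(Q)$. Take inner vertices with $\F_{v_1}\supsetneq\dots\supsetneq\F_{v_d}\neq\emptyset$. Select $\sigma_i\in\F_{v_i}\setminus\F_{v_{i+1}}$ for $i<d$, and $\sigma_d\in\F_{v_d}$. We call this a \emph{chain selection}. Among $v_1,\dots,v_d$, the face $\sigma_i$ contains exactly $v_1,\dots,v_i$.

A chain selection is admissible if $d=2$ or $Q$ is self-join-free. It is also admissible if $Q$ is unary. In that case a head vertex $x$ lies in no face, since otherwise $(\emptyset,\{\{x\}\},x)$ would be a valid pattern of rank $0$ mapping to $P$. If an inner vertex $v$ has $|\alpha(v)|\geq2$ and $i=\min\alpha(v)$, then $\F_v$ meets $\F_{v_{i+1}}$ and is not contained in it. By laminarity it contains $\F_{v_{i+1}}$, so $\alpha(v)=\{i,\dots,d\}$. Part (4) of Theorem~\ref{thm:main} therefore follows from the next theorem.

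\begin{theorem}
\label{thm:scales}
If there is an admissible chain selection of length $d\geq2$, then under $(\dagger)$ there is no polynomial-time $\log^{d-\varepsilon}N$-approximation for $\MA$, for any $\varepsilon>0$.
\end{theorem}

The idea is as follows. The last list spreads its budget over the points of a $(d-1)$-dimensional grid, and the other lists pick a few points in a random box. Each side of the box has one of $s$ possible lengths. The budget placed on a point turns out to be useful for only one of the $s^{d-1}$ shapes of the box. A set cover gadget contributes a further factor $s$, and $s$ can be taken close to $\log N$.

\begin{proof}
Let $s\geq2$ be an integer, and put
\[
e=d-1,\qquad c_0=8d,\qquad\Delta=s^d,\qquad\Delta'=c_0\Delta.
\]
Let $B$ be the least power of two with $B\geq c_0\Delta'$. Put $M=B^{2s}$, $[M]=\{0,\dots,M-1\}$ and $Y=[M]^e$, and let $\Xi$ be a set of size $B^2|Y|^4$. Define $\eta$ and $\nu$ by
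\begin{equation}
\label{eq:eta}
\eta=\frac{1}{c_0|Y|^2\Delta'^3}=2c_0\sqrt{\nu\Delta|Y|}.
\end{equation}
Then $\log(1/\nu)=O(s\log s)$. Take a label cover instance from Theorem~\ref{thm:lc} for this $\nu$. Below, a \emph{hash function} is drawn uniformly from a family whose values are uniform and pairwise independent, and whose size is polynomial in the sizes of the domain and range.

\emph{The tests.} Choose $\xi_1,\dots,\xi_e\in\Xi$ and $\xi_d=(w,h,j,\Phi_1,\dots,\Phi_e)$, with all components independent and uniform. Here $w\in W$, $j\in\{1,\dots,s\}^e$, $h$ is a hash function from $W$-values to $Y$, and $\Phi_i\colon\Xi^{i-1}\to[M]$ is a hash function. Write $\xi=(\xi_1,\dots,\xi_e)$, and write $\xi_{-i}$ for $(\xi_1,\dots,\xi_d)$ with the $i$th entry omitted.

Partition $[M]$ into consecutive intervals of length $B^{2j_i}$, and let $J_i$ be the interval containing $\Phi_i(\xi_1,\dots,\xi_{i-1})$. Put $J=J_1\times\dots\times J_e$, $K_i=|J_1|\cdots|J_i|$ and $K=K_e$. For $y,y'\in Y$, write $y\equiv y'$ if $y_i$ and $y'_i$ are congruent modulo $B^{2j_i}$ for all $i$. For each $W$-value $a$, let $y(a)$ be the unique point of $J$ with $y(a)\equiv h(a)$, and choose a neighbor $\chi(a)$ of $w$ independently and uniformly.

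The test has one labeling for each neighbor $x$ of $w$ and each $X$-value $b$ such that $\chi(a)=x$, where $a=\pi_{xw}(b)$. The label of a vertex $v$ consists of $(\xi_k)_{k\notin\alpha(v)}$ and a \emph{payload}. The payload of $v_i$ is $y(a)_i$ for $i\leq e$, the payload of $v_d$ is $(y(a),x,b)$, and all other payloads are $0$. This also prescribes the head labels. Since the faces are incomparable, the labels on $\sigma_i$ encode exactly $\xi_{-i}$ and the payloads of $v_1,\dots,v_i$. For $i\leq e$, let $k_i$ be the number of possible values of $\xi_{-i}$. Let $k_d=|\Xi|^e|Y||X|$.

\emph{Completeness.} Let $(b_x)$, $(a_w)$ satisfy every edge. For $i\leq e$, the first $i$ coordinates of $y(a_w)$ are determined by $\xi_{-i}$. Put this one entry in $L_i$ for each value of $\xi_{-i}$. In $L_d$, put the payloads $(y,(y,x,b_x))$ for all $\xi$, $y\in Y$ and $x\in X$. Then $|L_i|\leq k_i$, and each test is satisfied by its labeling for $x=\chi(a_w)$ and $b=b_x$.

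\emph{Soundness.} Let the instance be $\nu$-sound, and fix lists with $|L_i|\leq\Delta k_i$. For $i\leq e$, let $\Pi_i\subseteq[M]^i$ be the set of payload tuples listed in $L_i$ with $\xi_{-i}$. Let $\Pi$ be the set of $y\in J$ whose prefix $y_{\leq i}$ lies in $\Pi_i$ for all $i\leq e$. Let $Z$ be the set of payload tuples $(y,y',x,b)$ listed in $L_d$ with $\xi$. Weak satisfaction requires that
\begin{equation}
\label{eq:pass}
(y,y(a),x,b)\in Z\ \text{ and }\ \chi(a)=x\quad\text{for some }y\in\Pi\text{ and some }x,b,\text{ where }a=\pi_{xw}(b).
\end{equation}

Let $f(y,y',a)$ be the fraction of neighbors $x$ of $w$ for which $(y,y',x,b)\in Z$ for some $b$ with $\pi_{xw}(b)=a$. Let $f(a)$ be the fraction for which this holds for some $y,y'$. Put $m(y)=\sum_{y',a}f(y,y',a)$, and let $\bar m$ be the average of $m$ over $Y$. These quantities depend only on $\xi$ and $w$.

We have $\E|\Pi_i|\leq\Delta$ and $\E|Z|\leq\Delta|Y||X|$. Biregularity gives $\E\bar m\leq\Delta$. Lemma~\ref{lem:spread} and Jensen's inequality give $\E\max_af(a)\leq2\sqrt{\nu\Delta|Y|}$. So each of the $e+2$ conditions
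\begin{equation}
\label{eq:typical}
|\Pi_i|\leq\Delta'\quad(i\leq e),\qquad\bar m\leq\Delta',\qquad\max_af(a)\leq\eta
\end{equation}
fails with probability at most $1/c_0$. The following claim is the source of the factor $s^{d-1}$.

\begin{claim}
\label{claim:scales}
The probability that \eqref{eq:typical} holds and $\sum_{y\in\Pi}m(y)/K>c_0s+2e$ is at most $(2e+1)/c_0$.
\end{claim}
\begin{proof}[Proof of claim]
Given $\xi$, $w$ and $j$, define sets $Y=S_{e+1}\supseteq S_e\supseteq\dots\supseteq S_1$ as follows. For $p\in[M]^i$, let $\mu_i(p)$ be the average of $m(y)\mathbf{1}[y\in S_{i+1}]$ over all $y\in Y$ with prefix $p$. Call $p$ \emph{heavy} if $\mu_i(p)>K_iB$, and \emph{light} if $\mu_i(p)\leq K_i/B$. Let $S_i$ consist of the $y\in S_{i+1}$ for which $y_{\leq i}$ is neither. Every $y\notin S_1$ is removed at some level $i$ because of a heavy or light prefix. We bound the three kinds of contribution separately. Note that, given $\xi$, $w$ and $j$, the intervals $J_1,\dots,J_e$ are independent and uniform in their partitions.

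\emph{Points of $S_1$.} For fixed $\xi$ and $w$, a point $y$ belongs to $S_1$ for at most one $j$. Indeed, each $K_i$ is a power of $B^2$, so the windows $(K_i/B,K_iB]$ for its different values are disjoint. Thus $y\in S_e$ determines $K_e$, which determines $S_e$ and $\mu_{e-1}$. Then $y\in S_{e-1}$ determines $K_{e-1}$, and so on. Each point lies in $J$ with probability $K/|Y|$, so
\[
\E\sum_{y\in J\cap S_1}m(y)/K\leq s^{-e}\,\E\bar m\leq s.
\]
This sum exceeds $c_0s$ with probability at most $1/c_0$.

\emph{Heavy prefixes.} The fraction of heavy prefixes of length $i$ is at most $\bar m/(K_iB)$. So $J_1\times\dots\times J_i$ contains one with probability at most $\Delta/B\leq1/c_0$.

\emph{Light prefixes.} For light $p\in[M]^i$, let $\psi(p)$ be the sum of $m(y)/K$ over all $y\in S_{i+1}$ that lie in $\{p\}\times J_{i+1}\times\dots\times J_e$. For other $p$, let $\psi(p)=0$. The points of $\Pi$ removed at level $i$ because of a light prefix contribute at most $\sum_{p\in\Pi_i}\psi(p)$.

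Fix $w$, $j$ and all entries of $\xi$ except $\xi_i$. For each value of $\xi_i$, the number $\psi(p)$ is a function of $\Phi_{i+1},\dots,\Phi_e$ with values in $[0,|Y|]$. Its mean is $\mu_i(p)/K_i\leq1/B$ if $p$ is light, and $0$ otherwise. Each of these hash functions has $\xi_i$ among its arguments, so the variables for different values of $\xi_i$ are pairwise independent. Their average $\bar\psi(p)$ over $\xi_i$ thus has standard deviation at most $|Y|/\sqrt{|\Xi|}$, and
\[
\E\max_p\bar\psi(p)\leq\frac1B+\frac{|Y|^2}{\sqrt{|\Xi|}}=\frac2B.
\]
The set $\Pi_i$ does not depend on $\xi_i$. Averaging over $\xi_i$ first, we get
\[
\E\Big[\mathbf{1}[|\Pi_i|\leq\Delta']\sum_{p\in\Pi_i}\psi(p)\Big]\leq\frac{2\Delta'}{B}\leq\frac{2}{c_0}.
\]
So the probability that \eqref{eq:typical} holds and this contribution exceeds $2$ is at most $1/c_0$. A union bound over the $2e+1$ events proves the claim.
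\end{proof}

Next, put $z(y)=\sum_a\sum_{y'\equiv h(a)}f(y,y',a)$. Fix $\xi$, $w$ and $j$ such that the last two conditions in \eqref{eq:typical} hold. Over the choice of $h$, the variable $z(y)$ has mean $m(y)/K$. Its terms for different $a$ are pairwise independent and lie in $[0,\eta|Y|]$, so its variance is at most $\eta|Y|m(y)$. By Chebyshev's inequality and \eqref{eq:eta}, the probability that $z(y)>m(y)/K+1/\Delta'$ for some $y$ is at most $\eta|Y|^2\Delta'^3=1/c_0$.

The excluded events have total probability at most $(3e+4)/c_0\leq1/2$, and none of them involves $\chi$. Outside them, $|\Pi|\leq\Delta'$ and
\[
\sum_{y\in\Pi}z(y)\leq c_0s+2e+1.
\]
Let $\varphi(a)$ be the fraction of neighbors $x$ of $w$ such that $(y,y(a),x,b)\in Z$ for some $y\in\Pi$ and some $b$ with $\pi_{xw}(b)=a$. Then $\varphi(a)\leq\eta\leq1/2$ and $\sum_a\varphi(a)\leq\sum_{y\in\Pi}z(y)$. Over the choice of $\chi$, condition \eqref{eq:pass} fails with probability
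\[
\prod_a(1-\varphi(a))\geq4^{-\sum_a\varphi(a)}\geq4^{-(c_0s+2e+1)}.
\]
So Lemma~\ref{lem:sample} applies with $\delta=2^{-O(s)}$.

\emph{Parameters.} The numbers $|\Lambda|$, $k_i$, $\Delta$ and $1/\delta$, and the time to sample a test, are all $n^{O(s\log s)}$. We obtain a gap of $\Omega(s^d)$ on inputs with $\log N=O(s\log s\log n)$. Take $s=\lceil\log^cn\rceil$. The reduction runs in quasi-polynomial time, and the gap exceeds $\log^{d-\varepsilon}N$ when the constant $c$ is large.
\end{proof}

\section{Concluding Remarks and Future Work}
\label{sec:conc}
We set out to determine how well many missing answers can be repaired together. Under $(\dagger)$, a UCQ admits a constant-factor approximation exactly when its rank is $0$, and a polylogarithmic approximation exactly when its rank is finite. For self-join-free queries, unary queries, and schemas of arity at most two, a finite rank is the optimal exponent.

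The case left open is the exact exponent for non-unary queries with self-joins and finite rank at least $3$. Admissibility is used only in Lemma~\ref{lem:frame}. It would therefore suffice to construct frames of polynomial size, with $R=n_Q$, for arbitrary families of types. This resembles a quantitative form of the problem of finding locally acyclic hypergraph covers~\cite{Otto}.

We have not classified exact solvability. Rank $0$ includes NP-hard cases: the union of $Q(x,z)\df E(x,z),A(x)$ and $Q(x,z)\df E(x,z),A(z)$ expresses vertex cover. Since patterns ignore constant factors, a finer invariant would be needed. Recursion is another natural direction, as our arguments use a bound on the number of facts needed to witness one answer.

\appendix
\section{Appendix}
Here we construct the frames used in Section~\ref{sec:lower}. We need the following graphs.

\begin{theorem}[\cite{LU}]
\label{thm:girth}
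For each odd $k\geq3$ and each prime power $q$, there is a $q$-regular bipartite graph with $2q^k$ vertices and girth at least $k+5$. For fixed $k$, it can be constructed in time polynomial in $q$.
\end{theorem}

Splitting a vertex into several vertices of smaller degree does not decrease the girth. So for any two powers of two, and any fixed bound on the girth, we obtain in polynomial time a bipartite graph with these left and right degrees. Its number of edges is again a power of two.

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Suppose first that $Q$ is self-join-free, so $R=0$. Let $\Gamma=\prod_i\{1,\dots,q_i\}$, and let $[\gamma]_\alpha$ be the set of sites that agree with $\gamma$ in all coordinates outside $\alpha$. Since the paid faces are incomparable, an $i$-panel fixes all coordinates but the $i$th, which gives (F1). If two sites differ in coordinate $i$, then every type for which they share a class contains $i$, which gives (F2). By (F2), a subset of $\mathcal K$ whose types have no common element has at most one common site. So (F3) holds with at most $2^r$ exceptions.

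Now suppose that all types have the form $\emptyset$, $\{i\}$ or $\{i,\dots,d\}$. We construct $\Gamma_d,\Gamma_{d-1},\dots,\Gamma_1=\Gamma$, where $\Gamma_i$ carries a partition for each such type contained in $\{i,\dots,d\}$. The classes of type $\emptyset$ are singletons, and $\Gamma_i$ is itself the only class of type $\{i,\dots,d\}$. Let $\Gamma_d$ have $q_d$ sites. Given $\Gamma_{i+1}$, take a bipartite graph of girth greater than $4R+2$, with left degree $q_i$ and right degree $|\Gamma_{i+1}|$. The sites of $\Gamma_i$ are its edges. The edges at each left vertex form a class of type $\{i\}$. The edges at each right vertex form a copy of $\Gamma_{i+1}$, with all its partitions. The total size is polynomial in $\max_iq_i$.

\emph{(F1).} The face $\sigma_i$ has a vertex of type $\{i\}$. For $i<d$ take a vertex outside $\sigma_d$, for $i=d>1$ take one outside $\sigma_{d-1}$, and for $d=1$ take any vertex. The other types containing $i$ give coarser partitions. So the $i$-panels are the classes of type $\{i\}$.

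\emph{(F2).} Given $\gamma\neq\gamma'$, let $i$ be largest such that they lie in the same copy of $\Gamma_i$. They share no class of type $\{k\}$ or $\{k,\dots,d\}$ with $k>i$. They share no class of type $\{k\}$ with $k<i$, because in the graph of level $k$ they are distinct edges at the same right vertex. So all shared types contain $i$.

\emph{(F3).} The types are laminar. A family of types without a common element therefore contains $\emptyset$ or two disjoint nonempty types. A route with final type $\emptyset$ consists of a single class, so the first case accounts for at most $r$ sites. Say that $\gamma$ \emph{separates} classes $K$ and $K'$ if there are routes from $K$ and from $K'$ to $\gamma$ with disjoint nonempty final types. It remains to show that $O(1)$ sites separate given classes $K$ and $K'$. We prove this for $\Gamma_i$ by downward induction on $i$, together with the statement that no site separates a class from itself. In $\Gamma_d$ there are no disjoint nonempty types.

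Let $i<d$, and let $\gamma$ separate $K$ and $K'$ in $\Gamma_i$. Neither route uses the class $\Gamma_i$: it could only come last, and its type meets all nonempty types. Every other class is located at a vertex of the bipartite graph, namely a left vertex if its type is $\{i\}$ and a right vertex otherwise. Two intersecting classes are located at the same vertex, or at the two ends of an edge that belongs to both. Joining the two routes thus gives a walk of length at most $2R+1$ from the vertex of $K$ to the vertex of $K'$. By the girth bound this walk spans a tree. It contains the unique path $\Pi$ of length at most $2R+1$ between its ends, and $\Pi$ does not depend on $\gamma$.

If one of the final types is $\{i\}$, the walk crosses the edge $\gamma$ exactly once. So $\gamma$ is one of the at most $2R+1$ edges of $\Pi$.

Otherwise both routes end at the right vertex $\beta$ of $\gamma$. Whenever a route leaves $\beta$ along an edge, it returns along the same edge. The classes just before and after this excursion both contain that edge, so the excursion can be cut out. If $K$ is located at $\beta$, put $K_\beta=K$. If not, its route enters $\beta$ along an edge $\gamma'\neq\gamma$, which by the girth bound is determined by $K$ and $\beta$. In this case replace the part of the route before $\beta$ by the singleton $K_\beta=\{\gamma'\}$. Define $K'_\beta$ in the same way. Then $\gamma$ separates $K_\beta$ and $K'_\beta$ in the copy of $\Gamma_{i+1}$ at $\beta$. If $\beta$ is not on $\Pi$, both routes enter $\beta$ along the same edge, so $K_\beta=K'_\beta$, contrary to the induction hypothesis. So $\beta$ is one of at most $2R+2$ vertices, each of which accounts for $O(1)$ sites by induction.

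Finally, if $K=K'$, then $\Pi$ has no edges and $K_\beta=K'_\beta$, so neither case can occur.
\end{proof}

\end{document}
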